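# Toward Local Coverage in Offline Reinforcement Learning from Preferences: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline preference-based reinforcement learning (PbRL) in factored MDPs when the data cover a comparator policy only locally, on every set of $k$ variables. Covering each parent set is known to suffice for learning the transitions, but existing guarantees for the reward need coverage of whole states or trajectories. We determine how large $k$ must be. Let $w$ be the treewidth of the graph formed by the dynamics, the behavior policy and the reward terms, and let $C$ bound the second moments of the $k$-variable density ratios. The worst-case sample complexity for regret $\epsilon$ has three regimes. Up to logarithms and polynomial factors in the model size, it is $C/\epsilon^2$ when $k>w$ and $C^2/\epsilon^4$ when $k=w$. When $k<w$, it is exponential in the horizon. The last two lower bounds hold for every $k\ge3$, with known transitions, a uniform behavior policy and two parents per variable. They come from dynamics that run a secure multiparty computation among the state factors. As a consequence, in every strongly connected factored model with self-loops, covering all sets of fewer than half as many variables as there are factors is insufficient.

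## 1 Introduction

PbRL replaces numerical rewards by comparisons between trajectories [Christiano et al., 2017]. In the offline setting, a learner can only hope to match policies that the data cover, so a guarantee is as useful as its coverage condition is mild. Arbitrary trajectory rewards require coverage of entire trajectories [Zhan et al., 2023]. For additive rewards, coverage of state-action pairs is enough [Jia et al., 2025; Ren & Xie, 2026].

Even state-action coverage is demanding when states have many coordinates, because density ratios can grow exponentially with their number. Factored MDPs [Kearns & Koller, 1999] offer a remedy: with a known reward, only the parents of each factor need to be covered [Uehara & Sun, 2021]. The analysis of Model-based Conservative Planning [Anonymous, n.d., Theorem 5.2] brings this idea to preferences. It replaces the transition coefficient by a local second moment $\mathfrak C_P^F$, while its reward coefficient $\mathfrak C_R$ remains a trajectory-level quantity.

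This leads to our question: *can the reward coefficient be localized too, and how many variables must then be covered jointly?* The difficulty is that a preference depends only on the sum of the reward terms. Errors in different terms may cancel on the data without canceling under the comparator.

We show that the threshold is exactly the treewidth $w$ (Table 1). That $w+1$ variables suffice follows from a junction-tree argument. Our main contributions are that $w$ variables still suffice, that the price of this saving is exactly a squaring of $C/\epsilon^2$, and that $w-1$ variables do not suffice.

**Table 1:** Coverage conditions for learning the reward. Logarithms and polynomial factors in the model size are omitted. In each row, $C$ is the coefficient for the stated condition.

| Work | Feedback | Coverage used for the reward | Samples |
|---|---|---|---|
| Uehara & Sun [2021] | reward known | none (parent sets for transitions) | polynomial |
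| Zhan et al. [2023]; Anonymous [n.d.] | preferences | trajectory level | polynomial |
| Jia et al. [2025]; Ren & Xie [2026] | returns or preferences | full state-action pairs | $C/\epsilon^2$ |
| This work, $k>w$ | preferences | sets of $k$ variables | $C/\epsilon^2$, tight |
| This work, $k=w$ | preferences | sets of $k$ variables | $C^2/\epsilon^4$, tight |
| This work, $k<w$ | even exact returns | sets of $k$ variables | at least $2^{\Omega(H/k^2)}$ |

## 2 Preliminaries

**Factored MDPs.** States and actions are vectors whose coordinates take at most $q$ values. We write a trajectory of horizon $H$ as $\tau=(x_v)_{v\in V}$, where $V$ lists all $n$ state and action coordinates in the order in which they are generated. The initial state is fixed. Each coordinate $v$ of $s_{h+1}$ is drawn independently from $P_v^\star(\cdot\mid x_{\mathrm{pa}(v)})$, where $\mathrm{pa}(v)$ is a set of coordinates of $(s_h,a_h)$.

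The behavior policy is also factored: each coordinate $v$ of $a_h$ is drawn independently given a set $\mathrm{pa}(v)$ of coordinates of $s_h$. Its trajectory law is $\mu$. All other policies may be randomized and history dependent. A policy $\pi$ has trajectory law $d^\pi$, and a subscript $S\subseteq V$ denotes a marginal.

**Rewards and Preferences.** Let $\mathcal U$ be a collection of subsets of $V$, called *scopes*. A function is *additive* if it has the form $\sum_{U\in\mathcal U}f_U(x_U)$. The true reward $r^\star$ belongs to the class $\mathcal R$ of additive functions with values in $[0,1]$. We write $J(\pi;r,P)$ for the expected reward in the model $(r,P)$, and $J(\pi)=J(\pi;r^\star,P^\star)$.

The data are $N$ independent triples $(\tau^{j,0},\tau^{j,1},y^j)$. The two trajectories are drawn independently from $\mu$, and
$$\mathbb P(y=1\mid\tau^0,\tau^1)=\Phi\big(r^\star(\tau^1)-r^\star(\tau^0)\big).$$
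The known link satisfies $\kappa^{-1}\le\Phi'\le1$ on $[-1,1]$. The learner knows the parent sets and scopes. The numbers of parameters are at most $L_r=\sum_Uq^{|U|}$ and $L_p=\sum_vq^{1+|\mathrm{pa}(v)|}$, the latter sum being over state coordinates.

**Interaction Graph.** The *family* of $v$ is $F_v=\{v\}\cup\mathrm{pa}(v)$. The graph $G$ on $V$ joins two variables if they share a family or a scope. A *tree decomposition* of $G$ is a tree of subsets of $V$, called bags, such that every edge lies in a bag and the bags containing any given vertex form a nonempty subtree. The treewidth $w$ is the smallest possible maximum bag size, minus one.

## 3 Conservative Planning under Local Coverage

### 3.1 Algorithm Formulation

We use the relative pessimism of Zhan et al. [2023] with factorwise confidence sets as in Uehara & Sun [2021]. Only the analysis is new. For a confidence level $\delta$ and a large absolute constant $c_0$, set
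$$\beta=c_0\,\frac{L_r\log(3N)+\log(8/\delta)}{N},\qquad \iota=q+\log(4L_p/\delta),$$
and define
$$\mathcal L(r)=\frac1N\sum_{j=1}^N\Big(y^j-\Phi\big(r(\tau^{j,1})-r(\tau^{j,0})\big)\Big)^2 .$$
Let $\widehat{\mathbb E}$ be the average over $\tau^{1,0},\dots,\tau^{N,0}$. Among these trajectories, let $N_{v,z}$ count those with $x_{\mathrm{pa}(v)}=z$, and let $\widehat P_v(\cdot\mid z)$ be their empirical law of $x_v$, chosen arbitrarily if $N_{v,z}=0$.

### 3.2 Algorithm Implementation

**Algorithm 1** (Conservative planning)

1. Form $\widehat{\mathcal R}=\{r\in\mathcal R:\mathcal L(r)\le\min_{\mathcal R}\mathcal L+\beta\}$.
2. Form $\widehat{\mathcal P}=\{P:N_{v,z}D_{TV}^2(P_v(\cdot\mid z),\widehat P_v(\cdot\mid z))\le\iota\text{ for all }v,z\}$.
3. Output $\pi^{\rm ALG}\in\arg\max_\pi\min_{r\in\widehat{\mathcal R},\,P\in\widehat{\mathcal P}}\{J(\pi;r,P)-\widehat{\mathbb E}r\}$.

The algorithm needs no tree decomposition, coverage coefficient or knowledge of the behavior policy. Our results concern sample size, and we do not claim that Step 3 is computationally efficient.

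## 4 Theoretical Analysis

We first define local coverage. The proofs for this section are in Appendix B.

**Definition 1** (Local Concentrability Coefficient)**.** *For an integer $k$ and $\alpha\in[1,\infty]$, let*
$$\mathfrak C_{k,\alpha}(\pi)=\max_{S\subseteq V,\ |S|\le k}\big\|d^\pi_S/\mu_S\big\|_{L^\alpha(d^\pi)},\qquad \theta=\frac1{2+2/\alpha}.$$

The coefficient is nondecreasing in $k$ and $\alpha$. For $\alpha=\infty$ it is the largest marginal density ratio. For $\alpha=1$ it is $\max_S\mathbb E_\mu[(d_S^\pi/\mu_S)^2]$, the quantity that $\mathfrak C_P^F$ measures on parent sets. The abstract and Table 1 use $\alpha=1$.

**Assumption 1** (Locality)**.** *Every family and every scope has at most $k$ elements.*

**Theorem 4.1** (Local change of measure)**.** *Suppose Assumption 1 holds and $\mathfrak C_{k,\alpha}(\pi)\le C$. Every additive $f$ with $|f|\le1$ satisfies*
$$\mathbb E_{d^\pi}|f-\mathbb E_\mu f|\le\begin{cases}\sqrt{nC\,\mathrm{Var}_\mu f}&\text{if }k>w,\\[2pt] 2n\,\big(qC^2\,\mathrm{Var}_\mu f\big)^{\theta}&\text{if }k=w.\end{cases}$$

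When $k=w$, a bag can contain more variables than are covered. We show that every such bag contains two variables that are conditionally independent given the rest. Its law is therefore determined by two covered marginals, which explains the factor $C^2$.

This uses the fact that trajectories are generated in time order. The statement fails for undirected models. On $\{\pm1\}^3$, take $f=(1+x_1x_2+x_2x_3+x_1x_3)/4$ and the pairwise model $\mu\propto e^{-\lambda f}$, whose treewidth is two. The uniform law on the two constant triples has all pair ratios at most 3 and gives $f=1$. Yet $\mathbb E_\mu f$ and $\mathrm{Var}_\mu f$ vanish as $\lambda\to\infty$.

**Theorem 4.2** (PAC bound)**.** *Suppose Assumption 1 holds and $k\ge w$. With probability at least $1-\delta$, for all $C$, all $\alpha$ and all $\pi$ with $\mathfrak C_{k,\alpha}(\pi)\le C$,*
$$J(\pi)-J(\pi^{\rm ALG})\le\sqrt\beta+\sqrt{\frac{8nCL_p\iota}{N}}+\begin{cases}\sqrt{2nC\kappa^2\beta}&\text{if }k>w,\\[2pt] 2n\,(2qC^2\kappa^2\beta)^\theta&\text{if }k=w.\end{cases}$$

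The three terms come from estimating the baseline, the transitions and the reward. Only the last depends on treewidth.

Call a learner *$(C,\epsilon)$-successful* on an instance if, with probability at least $2/3$, its regret is at most $\epsilon$ against every $\pi$ with $\mathfrak C_{k,\alpha}(\pi)\le C$.

**Corollary 4.3** (Sample complexity)**.** *Under Assumption 1, Algorithm 1 is $(C,\epsilon)$-successful with*
$$N=\widetilde{\mathcal O}\Big(\frac{nC(\kappa^2L_r+qL_p)}{\epsilon^2}\Big)\quad\text{if }k>w,$$
$$N=\widetilde{\mathcal O}\Big(q\kappa^2L_rC^2\Big(\frac n\epsilon\Big)^{2+2/\alpha}+\frac{nCqL_p}{\epsilon^2}\Big)\quad\text{if }k=w.$$

The gain over state-action coverage can be exponential. Consider a recommender with a user variable and $d$ slots, each with a binary action that is logged uniformly. Each click depends on the user and its slot, the next user value depends on the user and the first slot, and the reward is a sum over clicks. Here $w=2$. If the transition probabilities are bounded below by a constant, every policy has $\mathfrak C_{3,\infty}=\mathcal O(1)$. Every deterministic policy has state-action density ratio at least $2^d$.

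## 5 Lower Bounds from Structured Dynamics

We now show that the threshold and both rates are sharp. The proofs are in Appendix C, and $c_1,c_2>0$ denote absolute constants.

A *simple pair* consists of two instances that differ only in their reward and have the following properties:

- There is one binary action per step, chosen uniformly by the behavior policy.
- Each state coordinate has at most 64 values and at most two parents.
- Each scope is a single variable.

Assumption 1 then holds for all $k\ge3$. Theorems 5.1 and 5.3 and Corollary 5.2 remain true if the learner is given the transitions and the exact return of every sampled trajectory.

### 5.1 Coverage below the Treewidth

**Theorem 5.1.** *For every $k\ge3$ and $H\ge c_1k^3\log k$, there is a simple pair of horizon $H$ and treewidth at most $k+1$ with the following property. For all $\alpha\in[1,\infty]$, $C\ge4$ and $\epsilon\le1/(30(k+1)^2)$, a learner that is $(C,\epsilon)$-successful on both instances needs*
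$$N\ge2^{c_2H/k^2}.$$

The state has $k+1$ factors. They use the protocol of Goldreich et al. [1987] to test, in secret, whether the actions satisfy an exponentially unlikely condition. If they do not, one random factor receives a token. Counting tokens is additive and reveals the result. An observer of only $k$ factors cannot tell whether the token is absent or held by the remaining factor.

The parent sets in this construction vary with time. The obstruction persists with fixed parent sets $\mathscr P_i$, as used by Anonymous [n.d.].

**Corollary 5.2** (Strongly connected models)**.** *Fix any parent sets $\mathscr P_1,\dots,\mathscr P_d$ with $i\in\mathscr P_i$ whose dependency digraph is strongly connected, and let every factor also depend on the action. Let $2k<d$ and $H\ge c_1d^4\log d$. There are time-dependent transitions with these parent sets and at most $2^{12}$ values per factor, and two rewards with singleton scopes, such that the following holds under the uniform policy on binary actions. For all $\alpha$, $C\ge4$ and $\epsilon\le1/(30d^2)$, being $(C,\epsilon)$-successful on both instances requires $N\ge2^{c_2H/d^3}$.*

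For example, on a directed ring of seven factors with self-loops, $\mathfrak C_P^F$ involves sets of three variables. No algorithm has sample complexity polynomial in $\mathfrak C_P^F$, $1/\epsilon$ and the model size on this graph.

### 5.2 Coverage at and above the Treewidth

**Theorem 5.3.** *Let $k\ge3$, $\alpha\in[1,\infty]$, $C\ge4$ and $\epsilon\le c_2k^{-5}$. There is a simple pair of treewidth at most $k$ and horizon $\mathcal O(k^3\log k+k^2\log(C/\epsilon))$ such that a learner that is $(C,\epsilon)$-successful on both instances needs*
$$N\ge c_2\,k^{-8}\,\frac{C^2}{\epsilon^{2+2/\alpha}}.$$

For fixed $k$, the quantities $n$, $L_r$ and $L_p$ in these instances are $\mathcal O(\log(C/\epsilon))$. The bound therefore matches Corollary 4.3 up to logarithms for every $\alpha$. It gives $C^2/\epsilon^4$ under second-moment coverage and $C^2/\epsilon^2$ under bounded ratios.

The remaining regime follows from the standard bandit argument.

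**Proposition 5.4.** *For the logistic link, $C\ge4$ and $\epsilon\le1/6$, there are two instances of treewidth zero such that being $(C,\epsilon)$-successful on both requires $N=\Omega(C/\epsilon^2)$.*

## 6 Discussion

In a factored model, the number of variables that must be covered jointly is set by the in-degree for transitions and by the treewidth for preferences. The threshold is exact in the worst case over graphs of a given treewidth. We have not determined it for each individual graph, and we have not optimized the powers of $n$. Our hard instances copy some variables without noise. It would be useful to know how much noise in every factor is needed to lower the threshold.

## References

Anonymous. Toward conservative planning from preferences in offline reinforcement learning. Manuscript under double-blind review, n.d.

A. Atserias, A. Bulatov, and V. Dalmau. On the power of $k$-consistency. In *ICALP*, 2007.

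P. Christiano, J. Leike, T. Brown, M. Martic, S. Legg, and D. Amodei. Deep reinforcement learning from human preferences. In *NeurIPS*, 2017.

K. Dong and T. Ma. First steps toward understanding the extrapolation of nonlinear models to unseen domains. In *ICLR*, 2023.

O. Goldreich, S. Micali, and A. Wigderson. How to play any mental game. In *STOC*, 1987.

Y. Ishai, A. Sahai, and D. Wagner. Private circuits: Securing hardware against probing attacks. In *CRYPTO*, 2003.

Z. Jia, A. Rakhlin, and T. Xie. Do we need to verify step by step? Rethinking process supervision from a theoretical perspective. *arXiv:2502.10581*, 2025.

M. Kearns and D. Koller. Efficient reinforcement learning in factored MDPs. In *IJCAI*, 1999.

S. Lauritzen. *Graphical Models*. Oxford University Press, 1996.

X. Ren and T. Xie. When does trajectory-level supervision permit efficient offline reinforcement learning? *arXiv:2606.18531*, 2026.

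A. Swaminathan, A. Krishnamurthy, A. Agarwal, M. Dudík, J. Langford, D. Jose, and I. Zitouni. Off-policy evaluation for slate recommendation. In *NeurIPS*, 2017.

M. Uehara and W. Sun. Pessimistic model-based offline reinforcement learning under partial coverage. *arXiv:2107.06226*, 2021.

N. Vorob'ev. Consistent families of measures and their extensions. *Theory of Probability and Its Applications*, 7, 1962.

T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú, and M. Weinberger. Inequalities for the $L_1$ deviation of the empirical distribution. Technical report, HP Laboratories, 2003.

W. Zhan, M. Uehara, N. Kallus, J. D. Lee, and W. Sun. Provable offline preference-based reinforcement learning. *arXiv:2305.14816*, 2023.

# Appendix

## A Related Work

**Trajectory-Level Feedback.** The closest upper bound is the change of trajectory measure lemma of Jia et al. [2025]. It gives $\mathbb E_{d^\pi}|f|\lesssim(H^3C_{sa}\mathbb E_\mu f^2)^{1/2}$ for sums of per-step functions, where $C_{sa}$ is the full state-action density ratio. Ren & Xie [2026] obtain the sharp horizon dependence of the regret under the same coverage. The case $k>w$ of Theorem 4.1 extends this principle from chains to tree decompositions. Exponential lower bounds were known for non-additive rewards [Zhan et al., 2023; Ren & Xie, 2026]. Our rare event resembles the all-success objective of Ren & Xie, but the dynamics compute it and the reward stays additive.

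**Marginal Coverage.** Additive models can extrapolate from marginal coverage under product logging policies [Swaminathan et al., 2017] or spectral nondegeneracy [Dong & Ma, 2023]. We assume neither. Tree structure also governs classical local-to-global results for measures [Vorob'ev, 1962] and constraint satisfaction [Atserias et al., 2007]. Here the two laws must arise from the same dynamics, and under Assumption 1 local coverage already implies absolute continuity. The obstruction is thus one of sample size.

**Secure Computation.** The sharing and multiplication in Appendix C are the standard protocol of Goldreich et al. [1987], with oblivious transfer performed by a two-parent transition. Hiding a computation from a bounded number of probes is the idea of private circuits [Ishai et al., 2003]. We add the token output, the two-branch construction and the exact treewidth accounting. No computational assumption is used.

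## B Technical Proofs for the Upper Bounds

**Notation.**

- We write $\nu=d^\pi$ and $\mu(x)=\prod_vp_v(x_v\mid x_{\mathrm{pa}(v)})$, where each $p_v$ is a transition or behavior factor.
- We fix a tree decomposition of width $w$ in which no bag is contained in a neighboring bag. It is obtained by contracting tree edges and has $M\le n$ bags.
- We root the tree and number the bags $B_1,\dots,B_M$ so that parents precede children.

We use the global Markov property [Lauritzen, 1996, Proposition 3.8]: if a law is a product of nonnegative functions on cliques of $G$, then two sets separated in $G$ by a third are conditionally independent given the third.

**Lemma B.1.** *For additive $f$ with $|f|\le1$, there are functions $D_t(x_{B_t})$ with $|D_t|\le2$ such that $f-\mathbb E_\mu f=\sum_tD_t$ holds $\mu$-almost surely and $\sum_t\mathbb E_\mu D_t^2=\mathrm{Var}_\mu f$.*

*Proof of Lemma B.1.* Let $Z_t=B_1\cup\dots\cup B_t$, with $Z_0=\emptyset$, and put
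$$D_t=\mathbb E_\mu[f\mid x_{Z_t}]-\mathbb E_\mu[f\mid x_{Z_{t-1}}].$$
These are martingale differences, so it remains only to show that $D_t$ is a function of $x_{B_t}$. This is clear for $t=1$. For $t\ge2$, consider one term $f_U$. Since $U$ is a clique, it lies in some bag $B_s$.

Suppose $s$ is in the subtree rooted at $t$. Then $B_t$ separates $B_s$ from $Z_t$, and the intersection of $B_t$ with its parent separates $B_s$ from $Z_{t-1}$. Both conditional expectations of $f_U$ are therefore functions of $x_{B_t}$.

Otherwise, let $t'$ be the closest ancestor of $s$ with $t'<t$, allowing $t'=s$. Then $B_{t'}\subseteq Z_{t-1}$ separates $B_s$ from $Z_t$. Both conditional expectations equal $\mathbb E_\mu[f_U\mid x_{B_{t'}}]$, and they cancel. □

**Lemma B.2.** *Suppose Assumption 1 holds and $B$ is a bag with $k+1$ elements. There are distinct $u,v\in B$ such that, with $R=B\setminus\{u,v\}$,*
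$$\mu_B\,\mu_R=\mu_{B\setminus u}\,\mu_{B\setminus v}.$$

*Proof of Lemma B.2.* Let $v$ be the last variable of $B$, and let $A$ consist of $v$ and all earlier variables in $V$. Then $B\subseteq A$ and $\mu_A=\prod_{z\in A}p_z$. Among these factors, only $p_v$ involves $x_v$. We will find $u\ne v$ such that
$$\mu_B=\phi(x_R,x_v)\,\psi(x_R,x_u).\tag{B.1}$$
Summing (B.1) over $x_u$, over $x_v$ and over both then gives the claim.

If $F_v\subseteq B$, choose $u\in B\setminus F_v$, which exists because $|F_v|\le k$. Then (B.1) holds with $\phi=p_v$ and $\psi=\mu_{B\setminus v}$.

Otherwise, the nonempty clique $F_v\setminus B$ lies in one connected component $K$ of $G-B$. Let $\partial K\subseteq B$ be its set of outside neighbors, and note that $v\in\partial K$. The bags meeting $K$ form a subtree that avoids $B$. They therefore lie in one branch at $B$, entered through a neighboring bag $B'$. Each vertex of $\partial K$ belongs both to $B$ and to a bag of this branch, hence to $B'$. Since $B\not\subseteq B'$, we can choose $u\in B\setminus\partial K$.

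Every family meeting $K$ is contained in $K\cup\partial K$. Let $\phi$ be the product of the factors $p_z$, $z\in A$, whose families meet $K$, summed over $x_{A\cap K}$. Let $\psi$ be the product of the remaining factors of $\mu_A$, summed over $x_{A\setminus(B\cup K)}$. Then $\mu_B=\phi\psi$. The function $\phi$ depends only on $x_{\partial K}$, so not on $x_u$. The function $\psi$ does not depend on $x_v$, because $p_v$ belongs to the first group. This proves (B.1). □

**Lemma B.3.** *In the setting of Lemma B.2, suppose $\mathfrak C_{k,\alpha}(\pi)\le C$. Every function $D(x_B)$ with $|D|\le2$ satisfies $\mathbb E_\nu|D|\le2(qC^2\,\mathbb E_\mu D^2)^\theta$.*

*Proof of Lemma B.3.* On the support of $\nu_B$, the covered marginals $\mu_{B\setminus u}$ and $\mu_{B\setminus v}$ are positive. Lemma B.2 gives
$$W:=\frac{\nu_B}{\mu_B}=\frac{\nu_{B\setminus u}}{\mu_{B\setminus u}}\cdot\frac{\nu_{B\setminus v}}{\mu_{B\setminus v}}\cdot\frac{\mu_R\,\nu_B}{\nu_{B\setminus u}\,\nu_{B\setminus v}}=:W_1W_2W_3.$$
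The first two factors have $L^\alpha(\nu)$ norm at most $C$. For the third, summing over the support of $\nu_B$,
$$\mathbb E_\nu W_3=\sum_{x_R}\mu_R(x_R)\sum_{x_u,x_v}\nu(x_u\mid x_R,x_v)\,\nu(x_v\mid x_R,x_u)\le q,$$
where we bounded the first conditional probability by one.

Let $\gamma=1/(1+2/\alpha)$. Since $2\gamma/\alpha+\gamma=1$, Hölder's inequality gives
$$\mathbb E_\mu W^{1+\gamma}=\mathbb E_\nu W^\gamma\le(qC^2)^\gamma.$$
As $\gamma/(1+\gamma)=\theta$, a second application gives
$$\mathbb E_\nu|D|\le(qC^2)^\theta\,\big(\mathbb E_\mu|D|^{1/\theta}\big)^\theta.$$
Finally, $|D|^{1/\theta}\le2^{1/\theta}D^2$ because $1/\theta\ge2$. □

*Proof of Theorem 4.1.* If $\mu(x)=0$, then some factor $p_v$ vanishes at $x$. Hence $\mu_{F_v}(x)=0$, and coverage of $F_v$ gives $\nu(x)=0$. The decomposition in Lemma B.1 therefore holds $\nu$-almost surely, and
$$\mathbb E_\nu|f-\mathbb E_\mu f|\le\sum_t\mathbb E_\nu|D_t|.$$

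For a bag of size at most $k$, Cauchy–Schwarz gives $\mathbb E_\nu|D_t|\le(C\,\mathbb E_\mu D_t^2)^{1/2}$. If $k>w$, all bags are of this kind, and Cauchy–Schwarz over $t$ finishes the proof.

If $k=w$, Lemma B.3 bounds the term of each bag of size $k+1$ by $2(qC^2\mathrm{Var}_\mu f)^\theta$. Smaller bags satisfy the same bound, because $C\ge1$ and $\min\{2,\sqrt z\}\le2z^\theta$ for $z\ge0$. Summing over at most $n$ bags completes the proof. □

**Lemma B.4.** *With probability at least $1-\delta$, the following hold.*

1. *We have $r^\star\in\widehat{\mathcal R}$. For every $r\in\widehat{\mathcal R}$, the difference $f=r^\star-r$ satisfies $\mathrm{Var}_\mu f\le2\kappa^2\beta$ and $|\widehat{\mathbb E}f-\mathbb E_\mu f|\le\sqrt\beta$.*
2. *We have $P^\star\in\widehat{\mathcal P}$. For every $P\in\widehat{\mathcal P}$ and all $v,z$, the distance $\Delta_{v,z}=D_{TV}(P_v(\cdot\mid z),P_v^\star(\cdot\mid z))$ satisfies $\mu_{\mathrm{pa}(v)}(z)\Delta_{v,z}^2\le8\iota/N$.*

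*Proof of Lemma B.4.* The class $\mathcal R$ lies in the sup-norm unit ball of a space of dimension at most $L_r$. It thus has a $1/N$-net of size at most $(3N)^{L_r}$.

Let $e(r)$ be the mean squared difference between the preference probabilities under $r$ and $r^\star$. The excess loss of one sample is bounded by one in absolute value, has mean $e(r)$, and has second moment at most $4e(r)$. Bernstein's inequality on the net, together with $\Phi'\le1$, gives with probability at least $1-\delta/4$
$$|\mathcal L(r)-\mathcal L(r^\star)-e(r)|\le e(r)/2+\beta\qquad\text{for all }r\in\mathcal R.$$
Hence $r^\star\in\widehat{\mathcal R}$, and $e(r)\le4\beta$ on $\widehat{\mathcal R}$. The two trajectories are independent, so $e(r)\ge2\kappa^{-2}\mathrm{Var}_\mu f$. Hoeffding's inequality on the same net gives the bound on $\widehat{\mathbb E}f$ with probability at least $1-\delta/4$.

For $m$ samples on $q$ points, the empirical law has total variation error above $t$ with probability at most $2^qe^{-2mt^2}$ [Weissman et al., 2003]. Conditioning on the parent values and taking a union bound gives $P^\star\in\widehat{\mathcal P}$ with probability at least $1-\delta/4$. By the Chernoff bound, with probability at least $1-\delta/4$, we have $N_{v,z}\ge N\mu_{\mathrm{pa}(v)}(z)/2$ whenever $N\mu_{\mathrm{pa}(v)}(z)\ge8\iota$. For these pairs use $\Delta_{v,z}^2\le4\iota/N_{v,z}$, and for the others use $\Delta_{v,z}\le1$. □

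*Proof of Theorem 4.2.* Work on the event of Lemma B.4. Let $(r,P)$ attain the minimum in Step 3 for $\pi$, and put $f=r^\star-r$. The true model is feasible, so
$$J(\pi^{\rm ALG})-\widehat{\mathbb E}r^\star\ge J(\pi;r,P)-\widehat{\mathbb E}r.$$
Consequently,
$$J(\pi)-J(\pi^{\rm ALG})\le(\mathbb E_\nu f-\mathbb E_\mu f)+(\mathbb E_\mu f-\widehat{\mathbb E}f)+\big(J(\pi;r,P^\star)-J(\pi;r,P)\big).$$
Theorem 4.1 and Lemma B.4 bound the first two terms. For the third, couple the two models one coordinate at a time until they disagree. This bounds it by
$$\sum_{v,z}\nu_{\mathrm{pa}(v)}(z)\Delta_{v,z}\le\Big(\sum_{v,z}\frac{\nu_{\mathrm{pa}(v)}(z)^2}{\mu_{\mathrm{pa}(v)}(z)}\Big)^{1/2}\Big(\frac{8L_p\iota}N\Big)^{1/2}\le\sqrt{\frac{8nCL_p\iota}N}.$$
This proves the theorem. Corollary 4.3 follows by making each term at most $\epsilon/3$. □

## C Technical Proofs for the Lower Bounds

**Notation.**

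- A *bank* consists of $m\ge3$ state factors, called registers. Register $i$ stores six bits $u_i,b_i,e_i,t_i,\rho_i,o_i$, initially zero.
- The bits $u_i$ are *shares* of the *secret* $u=\bigoplus_iu_i$. The secrets $b$ and $e$ are defined likewise.
- An *operation* takes one step. It overwrites one register by a random function of its own content and of either one other register or the action. The other registers are copied.
- The successive contents of register $i$, and the actions it reads, have *color* $i$. The *view without $\ell$* consists of all variables of colors other than $\ell$.

Unread actions are independent fair bits under every behavior or comparator law below, so we ignore them when comparing marginals.

### C.1 Register Programs

**Lemma C.1.** *A program on one bank has a tree decomposition of width at most $m$ in which the initial state lies in a bag and the final state lies in a bag.*

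*Proof of Lemma C.1.* At a step that overwrites register $i$, use the bag $s_h\cup\{s_{h+1}[i]\}$ and then drop $s_h[i]$. For each other $j$ in turn, add $s_{h+1}[j]$ and then drop $s_h[j]$. This gives a path of bags of size at most $m+1$. If the action is read, attach the leaf $\{s_h[i],a_h,s_{h+1}[i]\}$ to the first bag of the step. Unread actions are isolated vertices. □

Programs use the following instructions.

- **Local instructions.** Secrets are copied or added share by share. A secret is complemented by flipping its first share. In $e\leftarrow\textsf{coin}$, every register draws a fair bit $e_i$. In $e\leftarrow\textsf{input}$, the registers copy $m$ consecutive actions into $e_1,\dots,e_m$.
- **Multiplication** $b\leftarrow be$, and likewise $u\leftarrow ue$. First set $t_i=b_ie_i$ for all $i$. For each ordered pair $i\ne j$, register $j$ draws a fresh fair *pad* $\rho_j$ and adds it to $t_j$. Then register $i$ adds the message $b_ie_j\oplus\rho_j$ to $t_i$. Finally set $b_i=t_i$ for all $i$. The pads cancel, so the new secret is $\bigoplus_{i,j}b_ie_j=be$.
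- **Revealing** $b$ to $i$. Register $i$ sets $o_i=b_i$ and then adds the messages $b_j$, $j\ne i$, one at a time.

Each instruction takes $\mathcal O(m^2)$ operations. We combine them into two programs.

**The program $\mathsf{Test}(T)$.** Set $u=1$. Repeat $T$ times: $e\leftarrow\textsf{input}$, then $u\leftarrow ue$. Finally erase all bits except the shares $u_i$.

The final secret $\xi$ indicates that all $T$ blocks of actions have odd parity. Thus $\mu(\xi=1)=2^{-T}$. The program takes $\mathcal O(m^2T)$ steps.

**The program $\mathsf{Token}$.** The input is a sharing of $u$, with all other bits zero. For $i=1,\dots,m-1$:

1. Set $b\leftarrow u$.
2. Repeat $\lceil\log_2m\rceil$ times: $e\leftarrow\textsf{coin}$, then $b\leftarrow be$.
3. Reveal $b$ to $i$, and set $u\leftarrow u\oplus b$.

Finally reveal $u$ to $m$. The program takes $\mathcal O(m^3\log m)$ steps.

If the input secret is zero, all outputs $o_i$ are zero. If it is one, exactly one output is one. So the integer $\sum_io_i$ always equals the input secret. Put $p_0=2^{-\lceil\log_2m\rceil}\in(1/(2m),1/m]$. On input one, each output equals one with probability at least
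$$p_0(1-p_0)^{m-1}\ge\frac1{6m}.\tag{C.1}$$

**Lemma C.2.** *Fix a color $\ell$.*

1. *Under uniform actions, the view without $\ell$ in $\mathsf{Test}$ is independent of $\xi$.*
2. *Fix the input shares $(u_i)_{i\ne\ell}$ of $\mathsf{Token}$. The law of its view without $\ell$ when the input secret is zero is at most $6m$ times the law when the secret is one.*

*Proof of Lemma C.2.* Condition on all input shares, actions and coins, and on the pads of colors other than $\ell$. This fixes all secrets and final outputs. Register $\ell$ affects the others only through its messages.

Each multiplication message from $\ell$ is a previously determined bit plus a fresh pad. These messages are therefore independent fair bits under the conditioning. When $b$ is revealed to $i\ne\ell$, the message from $\ell$ equals $o_i\oplus\bigoplus_{j\ne\ell}b_j$, where $o_i$ is the final output.

By induction on time, the view is a fixed function of three objects:

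- the input shares, actions, coins and pads of the other colors;
- the independent string of fair bits just described;
- the final outputs $(o_i)_{i\ne\ell}$.

Each value of the secret $e$ includes a fresh fair bit of color $\ell$. Hence the sequence of these values is independent of the first two objects.

In $\mathsf{Test}$ there are no outputs, and $\xi$ is a function of this sequence. This proves the first claim.

In $\mathsf{Token}$ the outputs are functions of this sequence and the input secret. The view is thus obtained from $(o_i)_{i\ne\ell}$ through a kernel that does not depend on the input secret. This vector is always zero when the secret is zero. By (C.1), it is zero with probability at least $1/(6m)$ when the secret is one. This proves the second claim. □

### C.2 From Hidden Events to Regret

**Lemma C.3.** *Let the behavior policy be uniform, and let $E$ be an event of positive probability determined by the actions. Suppose an additive function $g$ satisfies $|g|\le m$ everywhere and $g=\mathbf 1_E$ on all feasible trajectories. Suppose $\mu_S(\cdot\mid E)\le K\mu_S$ for all $|S|\le k$. Put $\eta=10m\epsilon$, and assume*
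$$C\ge4,\qquad\eta\le\tfrac12,\qquad\mu(E)\le\eta/2,\qquad K\le C(2\eta)^{-1/(2\theta)}.$$
*Then a learner that is $(C,\epsilon)$-successful for both rewards $r_\pm=\frac12\pm\frac g{2m}$ needs $N\ge1/(8\mu(E))$.*

*Proof of Lemma C.3.* Under $\mu$, the actions are independent of the randomness used by the transitions. Conditioning on $E$ changes only the law of the action sequence. Hence $(1-\eta)\mu+\eta\mu(\cdot\mid E)$ is the trajectory law of a policy $\pi_+$.

A density bounded by $K$ has $L^{1+\alpha}(\mu)$ norm at most $K^{2\theta}$. For $|S|\le k$, the triangle inequality gives
$$\|d_S^{\pi_+}/\mu_S\|_{L^{1+\alpha}(\mu)}\le1+\eta K^{2\theta}\le1+C^{2\theta}/2\le C^{2\theta},$$
where the last step uses $C\ge4$ and $2\theta\ge1/2$. Raising this to the power $1/(2\theta)$ gives $\mathfrak C_{k,\alpha}(\pi_+)\le C$.

Use $\pi_+$ as the comparator for $r_+$, and the behavior policy for $r_-$. A policy that gives $E$ probability $z$ has regrets at least $(\eta-z)/(2m)$ and $(z-\mu(E))/(2m)$. Their sum is at least $\eta/(4m)>2\epsilon$, so no output succeeds for both rewards.

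The two data laws agree on the event that none of the $2N$ trajectories lies in $E$, even if exact returns are observed. If $N<1/(8\mu(E))$, this event has probability at least $3/4$. One of the two failure probabilities is then at least $3/8>1/3$. □

*Proof of Theorem 5.1.* Take $m=k+1$. Run $\mathsf{Test}(T)$, complement $u$, and run $\mathsf{Token}$. For $c_1$ large, we can fit this into horizon $H$ with $T=\Omega(H/k^2)$ and $T\ge\max\{6,\log_2(6m)\}$, padding with idle steps. Lemma C.1 gives $w\le k+1$.

Let $E=\{\xi=1\}$ and $g=1-\sum_io_i$, read from the final state. Then $|g|\le m$, and $g=\mathbf 1_E$ on feasible trajectories.

Any $k$ variables miss some color $\ell$. By Lemma C.2, the law of the entire view without $\ell$ given $\xi=1$ is at most $6m$ times its law given $\xi=0$. Since $\mu$ is a mixture of these two conditional laws,
$$\mu(\text{view}\mid E)\le6m\,\mu(\text{view}).\tag{C.2}$$

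Apply Lemma C.3 with $K=6m$ and $\epsilon=1/(30m^2)$, so that $\eta=1/(3m)$. Its conditions hold because $2^{-T}\le1/(6m)$ and $C(2\eta)^{-1/(2\theta)}\ge4\cdot3m/2=K$. We obtain $N\ge2^{T-3}$. Success at a smaller $\epsilon$ implies success at this one. □

*Proof of Corollary 5.2.* Use the preceding program with $m=d$. Factor $i$ stores register $i$ and a six-bit buffer. To let register $i$ read register $j$, pass a copy of register $j$ through the buffers along a directed path from $j$ to $i$. Each operation now takes at most $d$ steps, so we can take $T=\Omega(H/d^3)$.

Every new variable is a function of original variables of at most two colors. Since $2k<d$, any $k$ new variables miss a color. Thus (C.2) applies, and the rest of the proof is unchanged. □

### C.3 The Critical Construction

Take $m=k$. The state consists of two banks and one extra bit, which is uncolored, as are the actions it reads. Register $i$ has color $i$ in both banks. The dynamics have four phases.

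1. The extra bit computes the conjunction $\zeta$ of $T$ actions and keeps it. Bank 1 then runs $\mathsf{Test}(T)$ on later actions, ending with shares $z_1,\dots,z_m$ of $\xi$. During this phase, the variables of bank 2 are constants without parents.
2. In a single *fork* step, bank 1 loads the shares $(z_1\oplus1,z_2,\dots,z_m)$ and bank 2 loads $(z_1\oplus\zeta,z_2,\dots,z_m)$.
3. Each bank performs $m+1$ *refresh rounds*. In a round, for each $j=2,\dots,m$, register 1 draws a fresh pad and adds it to $u_1$, and then register $j$ adds it to $u_j$. The pad is erased at the end of the round.
4. Each bank runs $\mathsf{Token}$, with outputs $o^{(1)}$ and $o^{(2)}$.

The banks use independent randomness and do not interact after the fork. Their secrets at the fork are $1\oplus\xi$ and $\xi\oplus\zeta$. A refresh round replaces any sharing by a uniformly random sharing of the same secret.

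Under $\mu$, the bits $\xi$ and $\zeta$ are independent, each with mean $p=2^{-T}$. Let $E=\{\xi=\zeta=1\}$, so that $\mu(E)=p^2$. The identity $2\xi\zeta=\xi+\zeta-(\xi\oplus\zeta)$ shows that
$$g=\frac12\Big(1-\sum_io_i^{(1)}+\zeta-\sum_io_i^{(2)}\Big)$$
equals $\mathbf 1_E$ on feasible trajectories. It has singleton scopes and satisfies $|g|\le m$.

**Lemma C.4.** *Every variable has at most two parents, and the treewidth is at most $m$.*

*Proof of Lemma C.4.* The first claim holds by construction. Let $Z=\{z_1,\dots,z_m\}$. Apply the construction of Lemma C.1 to the history of bank 1 up to $Z$, and separately to the future of each bank starting from $Z$. In each future branch, the fork is handled by replacing the variables of $Z$ one at a time. The three pieces share only $Z$, so we may join them through a bag equal to $Z$.

The family of the first register of bank 2 at the fork also contains $\zeta$. Attach this family as a bag of size three, as we did for actions. The history of the extra bit has treewidth at most two and meets the rest of the graph only in this copy of $\zeta$. Attach its decomposition to that bag. □

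**Lemma C.5.** *If $T\ge1$, then $\mu_S(\cdot\mid E)\le(72m^2/p)\,\mu_S$ for every $S$ with $|S|\le m$.*

*Proof of Lemma C.5.* Write $\mu^{ij}=\mu(\cdot\mid\xi=i,\zeta=j)$. Each of the cases $00$, $01$ and $10$ has probability at least $p/2$. It suffices to prove $\mu_S^{11}\le(6m)^2\mu_S^{ij}$ for one of them.

In each bank, choose a refresh round that produces no variable of $S$. This is possible because there are $m+1$ rounds. Let $S_1$ and $S_2$ be the variables of $S$ that follow the chosen round in banks 1 and 2. Let $S_0$ be the remaining variables of $S$.

The chosen rounds output fresh uniform sharings, using pads that do not affect $S_0$. Given $(\xi,\zeta)$, the three pieces are therefore independent. The law of $S_1$ depends only on $\xi$, and the law of $S_2$ depends only on $\xi\oplus\zeta$. Note also that, during the refresh phase, a variable of color $i$ is a function of that bank's share $i$ at the fork and of the refresh pads.

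*Case 1: each piece misses a color.* The missing colors may differ. We compare $11$ with $01$. The piece $S_0$ is a function of a view of $\mathsf{Test}$ without one color, the actions read by the extra bit, and refresh pads. By Lemma C.2(1), it has the same law in both cases.

Both bank secrets are zero under $11$ and one under $01$. Any $m-1$ coordinates of a uniform sharing are uniform whatever the secret, and later refresh pads are independent of it. Lemma C.2(2) therefore gives a factor of at most $6m$ for each of $S_1$ and $S_2$. Hence $\mu_S^{11}\le(6m)^2\mu_S^{01}$.

*Case 2: some piece contains all $m$ colors.* That piece is all of $S$, and it consists of exactly one variable of each color.

- If $S=S_1$, then $\mu_S^{11}=\mu_S^{10}$.
- If $S=S_2$, then $\mu_S^{11}=\mu_S^{00}$.
- Suppose $S=S_0$ and its variable of color 1 is not in bank 2 at or after the fork. Then no variable of $S$ depends on $\zeta$, so $\mu_S^{11}=\mu_S^{10}$.
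- In the remaining case, $x_S$ is a function of the view of $\mathsf{Test}$ without color 1, the refresh pads, and
$$z_1\oplus\zeta=(\xi\oplus\zeta)\oplus z_2\oplus\dots\oplus z_m.$$
By Lemma C.2(1), its law depends only on $\xi\oplus\zeta$. Hence $\mu_S^{11}=\mu_S^{00}$. □

*Proof of Theorem 5.3.* Choose the largest integer $T$ with
$$K:=72m^22^T\le C(20m\epsilon)^{-1/(2\theta)}.$$
For $c_2$ small, we have $20m\epsilon\le1$, and maximality gives
$$2^T\ge\frac{C(20m\epsilon)^{-1/(2\theta)}}{144m^2}\ge\frac1{720m^3\epsilon}.$$
Since $\epsilon\le c_2m^{-5}$, it follows that $T\ge1$ and $\mu(E)=4^{-T}\le720^2m^6\epsilon^2\le5m\epsilon$.

By Lemma C.5, all conditions of Lemma C.3 hold. Using $1/\theta=2+2/\alpha\le4$,
$$N\ge\frac{4^T}8\ge\frac{C^2(20m\epsilon)^{-1/\theta}}{8\cdot144^2\,m^4}\ge c_2k^{-8}\frac{C^2}{\epsilon^{2+2/\alpha}}.$$
Lemma C.4 gives the claims about the graph. The horizon is $\mathcal O(m^2T+m^3\log m)$, and $T=\mathcal O(\log(C/\epsilon))$. □

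*Proof of Proposition 5.4.* Take one binary action $a$ with $\mu(a=1)=1/C$, and let $r_\pm=\frac12\pm3\epsilon a$. Both deterministic policies have density ratio at most $C$. The two regrets of any output sum to $3\epsilon$, so a successful learner distinguishes the rewards with probability at least $2/3$.

A comparison is informative only if its two actions differ, which has probability at most $2/C$. In that case the two label laws have Kullback–Leibler divergence $\mathcal O(\epsilon^2)$. The datasets thus have divergence $\mathcal O(N\epsilon^2/C)$, and Pinsker's inequality gives $N=\Omega(C/\epsilon^2)$. □
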